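# The Minimax Regret of Stochastic Linear Bandits with Arbitrary Hidden Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter of a high-dimensional stochastic linear bandit (SLB) is often believed to have a low-dimensional structure. It may be sparse, have low rank, or lie on a manifold. We determine how much any such structure is worth when decision sets may depend on the past. For every compact parameter set $\Theta\subset\mathbb R^d$ we define its *projected entropy* $\Gamma$, the sum over $k$ of the smallest metric entropy that $\Theta$ can have after $k$ directions are projected out. We prove that the minimax regret over $T$ rounds is $\sqrt{\Gamma T}$, up to logarithmic factors and a factor $d$ in the resolution at which entropy is measured. For $d_1\times d_2$ matrices of rank $r$, the rate is $\widetilde\Theta(\sqrt{d_1d_2(d_1+d_2)rT})$, which closes the gap between the known bounds in this model. For analytic manifolds, the rate is given by the dimensions of sums of tangent spaces. For a generic manifold of dimension $m$, it grows as $\sqrt{mdT}$, so the ambient dimension cannot be replaced by the intrinsic one.

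## 1 INTRODUCTION

In a stochastic linear bandit, an agent repeatedly selects an action from a set of vectors in $\mathbb R^d$. It receives a noisy reward whose mean is the inner product of the action with an unknown parameter $\theta_*$. Optimistic algorithms have regret $\widetilde O(d\sqrt T)$, even when each decision set is chosen in response to the past, and this rate is optimal (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

The rate is of little use when $d$ is large, so much of the literature assumes additional structure. For $s$-sparse parameters, the regret is $\widetilde O(\sqrt{sdT})$ (Abbasi-Yadkori et al., 2012), which is tight (Lattimore and Szepesvári, 2020). For $n\times n$ matrices of rank $r$, the upper bound is $\widetilde O(\sqrt{n^3rT})$ and the lower bound is $\Omega(nr\sqrt T)$ (Jun et al., 2019; Lu et al., 2021).

Lale et al. (2019) observed that learned representations are seldom sparse but often lie near a subspace. Their algorithm estimates this subspace from the offered actions and projects onto it. They proposed extending the study to low-dimensional manifolds, such as the generative models of Bora et al. (2017).

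These works address instances of one question: *if $\theta_*$ is known to lie in a set $\Theta$, what takes the place of $d^2$ in the regret $\sqrt{d^2T}$?* A standard upper bound is $d$ times the metric entropy of $\Theta$ (Russo and Van Roy, 2013). It is tight for sparse vectors and loose for a known subspace. To our knowledge, no general answer was available.

**Contributions:** We answer the question for every compact $\Theta$. Let $h_k$ be the least metric entropy of $\Theta$ after a subspace of dimension less than $k$ is projected out. Theorem 1 shows that the minimax regret is governed by
$$\Gamma=h_1+h_2+\cdots+h_d .$$
Thus projections fixed before any data are seen, combined with metric entropy, capture all the benefit of structure.

The upper bound comes from a new algorithm that learns in about $\log_2 d$ subspaces at once. The lower bound uses decision sets under which the rewards reveal nothing about which part of $\Theta$ contains $\theta_*$. We then derive the rates for hidden subspaces and low-rank matrices (Corollary 4) and for analytic manifolds (Theorem 5).

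Our lower bounds use history-dependent decision sets, as the model of Abbasi-Yadkori et al. (2011) allows. They do not apply to a fixed decision set or to the i.i.d. sets of Lale et al. (2019). The upper bound covers all of these cases.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $A^\dagger$ for the pseudoinverse of $A$. The orthogonal projections onto a subspace $F$ and its complement are $P_F$ and $P_F^\perp$. The least number of closed balls of radius $\epsilon$, with arbitrary centers, that cover a set $A$ is $N(A,\epsilon)$. For a distribution $p$ and a function $g$, we write $g(p)=\mathbb E_{x\sim p}\,g(x)$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

**Model:** The agent knows $T$ and a nonempty compact set $\Theta$ that contains $\theta_*$. In round $t$, the environment presents a nonempty compact set $D_t$. It may choose $D_t$ using $\theta_*$, the past, and its own randomness. The agent picks $X_t\in D_t$ and observes
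$$r_t=\langle X_t,\theta_*\rangle+\xi_t .$$

**Assumption 1 (Boundedness).** $\Theta\subset\mathbb B$, and $D_t\subset\mathbb B$ for all $t$.

**Assumption 2 (Sub-Gaussian noise).** Conditionally on the past, $D_t$ and $X_t$, we have $\mathbb E\,e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

The minimax regret is
$$\mathcal R_T(\Theta)=\inf_{\text{agents}}\ \sup_{\theta_*\in\Theta,\ \text{environments}}\ \mathbb E\sum_{t=1}^T\Big(\max_{x\in D_t}\langle x,\theta_*\rangle-\langle X_t,\theta_*\rangle\Big).$$

The **projected entropy** of $\Theta$ at resolution $\epsilon$ is
$$\Gamma(\epsilon)=\sum_{k=1}^d h_k(\epsilon),\qquad h_k(\epsilon)=\min_{\dim F<k}\log N\big(P_F^\perp\Theta,\epsilon\big).$$
The sequence $h_k$ is nonincreasing and vanishes for $k>d$. Hence
$$\max_k kh_k\le\Gamma\le\log(ed)\max_k kh_k,\qquad \Gamma(\epsilon)\le d\,h_1(\epsilon)\le d^2\log(3/\epsilon),\tag{1}$$
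where the last inequality holds for $\epsilon\le1$.

## 3 Overview of MPEW

Our algorithm is Multi-Projection Exponential Weights (MPEW). It has three components: a tree of cells, a projected estimator at each level of the tree, and bonuses that link the levels.

> **Algorithm 1: MPEW**
>
> Build the tree of Section 3.1. At every internal node $v$, let $q_v$ be uniform on its children.
>
> For $t=1,\dots,T$:
> 1. Observe $D_t$. For each leaf $v$, let $p_v$ be a point mass at a maximizer of $\langle x,c_v\rangle$ over $D_t$.
> 2. For each internal node $v$, from the bottom up, set $p_v=\sum_u q_v(u)\,p_u$.
> 3. Draw $X_t$ from $p=\big(1-\sum_j\gamma_j\big)p_{\rm root}+\sum_j\gamma_j\pi_j$ and observe $r_t$.
> 4. For each node $v$ at level $j\ge1$, multiply each $q_v(u)$ by $\exp(\eta_j\hat g_v(p_u))$ and normalize.

### 3.1 Tree Construction

Set $\epsilon=T^{-1/2}$, and let $J$ be the least $j\ge0$ with $h_{2^j}(\epsilon)=0$. Then $J\le1+\log_2d$. For $0\le j\le J$, let $E_j$ attain the minimum that defines $h_{2^j}$. Partition $\Theta$ into at most $e^{h_{2^j}}$ cells whose images under $P_{E_j}^\perp$ have diameter at most $2\epsilon$.

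The nodes at level $j$ are the nonempty intersections of cells from partitions $j,j+1,\dots,J$. They form a tree with root $\Theta$ at level $J$ and leaves at level $0$. A node at level $j\ge1$ has at most $e^{h_{2^{j-1}}}$ children. Each node $v$ has an anchor $c_v\in v$. We set
$$\eta_j=\sqrt{h_{2^{j-1}}/(2^jT)},\qquad\gamma_j=8\cdot2^j\eta_j\qquad(1\le j\le J).$$

### 3.2 Projected Estimation

If $\theta_*$ lies in a node $v$ at level $j$, then $\theta_*-c_v$ is within $2\epsilon$ of $E_j$. This node therefore needs to estimate fewer than $2^j$ coordinates.

By the theorem of Kiefer and Wolfowitz (1960), there is a finitely supported distribution $\pi_j$ on $D_t$ with the following property. The matrix $M=P_{E_j}\mathbb E_{\pi_j}[xx^\top]P_{E_j}$ has range $\operatorname{span}(P_{E_j}D_t)$, and $x^\top M^\dagger x\le\dim E_j$ on $D_t$. Define
$$\Sigma_j=P_{E_j}\,\mathbb E_{x\sim p}[xx^\top]\,P_{E_j},\qquad w_j(x)=x^\top\Sigma_j^\dagger x .$$
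Since $\Sigma_j\succeq\gamma_jM$ and the two matrices have the same range,
$$w_j(x)\le\frac{2^j}{\gamma_j}=\frac1{8\eta_j}\quad(x\in D_t),\qquad w_j(p)\le2^j .\tag{2}$$

### 3.3 Bonuses

A node does not control the distribution that is played, so the actions it favors may be poorly explored. Its ancestors compensate by treating its estimation variance as extra reward. With $b_j(x)=12\sum_{i=1}^j\eta_iw_i(x)$, a node $v$ at level $j$ scores an action by
$$\hat g_v(x)=\langle x,c_v\rangle+x^\top\Sigma_j^\dagger X_t\big(r_t-\langle X_t,c_v\rangle\big)+\eta_jw_j(x)+b_{j-1}(x).$$

## 4 Theoretical Analysis

We state the main result first and then explain its components.

**Theorem 1 (Minimax regret).** *Let Assumptions 1 and 2 hold, and let $T\ge1$.*

*(i) We have*
$$\mathcal R_T(\Theta)\le C\log^2(ed)\sqrt{T\big(1+\Gamma(T^{-1/2})\big)} .$$
*MPEW attains this bound when $T\ge512J^2\Gamma(T^{-1/2})$. Otherwise every algorithm attains it.*

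*(ii) For every $\epsilon\in(0,1/2]$, with $\ell=\log(ed/\epsilon)$,*
$$\mathcal R_T(\Theta)+\sqrt T\ \ge\ c\min\Big\{\epsilon T,\ \ell^{-2}\sqrt{T\,\Gamma(\epsilon)}\Big\}.$$

Taking $\epsilon=d/\sqrt T$ and using (1), we obtain for $T\ge4d^2$
$$\frac{c}{\log^2T}\sqrt{T\,\Gamma\big(d/\sqrt T\big)}-\sqrt T\ \le\ \mathcal R_T(\Theta)\ \le\ C\log^2(ed)\sqrt{T\big(1+\Gamma(1/\sqrt T)\big)} .$$

The term $\sqrt T$ is needed because a segment of a ray has positive entropy and zero regret. The difference between the two resolutions seldom matters. By monotonicity and (1), the ratio $(1+\Gamma(d^{-i}))/(1+\Gamma(d^{-i+1}))$ exceeds $2$ for only $O(\log(dn))$ of the indices $i\le n$.

### 4.1 Regret Analysis of MPEW

Consider the path from the root to the leaf that contains $\theta_*$. The node at level $j$ chooses among $e^{h_{2^{j-1}}}$ children in a space of dimension less than $2^j$. This costs about $\sqrt{2^jh_{2^{j-1}}T}\le\sqrt{2\Gamma T}$. The bonuses make these costs add up along the path. Appendix A gives the proof.

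### 4.2 Concealing Decision Sets

The lower bound needs parts of $\Theta$ that no single low-dimensional subspace can approximate.

**Definition.** A *$(\kappa,h,\alpha)$-spread family* consists of a $d\times d$ matrix $L$, probability measures $\nu_1,\dots,\nu_n$ on $\Theta$ with $1\le n\le\kappa$, and centers $c_1,\dots,c_n\in\mathbb R^d$, such that:

- **(S1)** $\|L\theta-c_i\|\le1$ on the support of $\nu_i$.
- **(S2)** For every subspace $F$ with $\dim F\le3\kappa$, at least half of the indices $i$ satisfy $\nu_i\{\theta:\operatorname{dist}(L\theta-c_i,F)\le\alpha\}\le e^{-h}$.

**Lemma 2 (Concealment).** *If $\Theta$ has a $(\kappa,h,\alpha)$-spread family with $h\ge6$, then*
$$\mathcal R_T(\Theta)\ge\frac\alpha4\min\Big\{\frac T{2\|L\|},\ \sqrt{\kappa hT/8}\Big\}.$$

The environment draws an index $i$ and then draws $\theta_*$ from $\nu_i$. In each round it offers only actions that are orthogonal to all $n$ conditional posterior means. With binary rewards, every observation is then a fair coin under every index, so the agent never learns the index. The environment also removes the $\kappa$ directions of largest posterior variance, which slows learning within each part. Appendix B gives the proof.

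### 4.3 From Projected Entropy to Spread Families

**Lemma 3 (Extraction).** *If $\Gamma(\epsilon)\ge C\ell^4$, then $\Theta$ has a $(\kappa,h,2^{-7})$-spread family with $h\ge6$, $\|L\|\le1/\epsilon$ and $\kappa h\ge c\,\Gamma(\epsilon)/\ell^4$.*

The difficulty is the order of quantifiers. Projected entropy gives a large packing for each $F$ separately, while (S2) asks for a few measures that work for all $F$. We first find a scale at which the packings fit inside unit balls. We then thin each packing until a single matrix controls all of its projections, and choose the packings so that these matrices have a small sum. Appendix C gives the proof.

Lemmas 2 and 3 prove Theorem 1(ii) when $\Gamma(\epsilon)\ge C\ell^4$. Otherwise the term $\sqrt T$ already implies it.

## 5 Examples

**Corollary 4 (Hidden subspaces and low-rank matrices).**

*(a) If $\Theta$ contains the unit balls of $n$ mutually orthogonal subspaces of dimension $m\ge24$, then $\mathcal R_T(\Theta)\ge c\min\{T,\,m\sqrt{nT}\}$.*

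*(b) Let $\Theta$ be the set of $d_1\times d_2$ matrices of rank at most $r$ and Frobenius norm at most $1$, where $1\le r\le d_1\le d_2$ and $d_2\ge24$. Then*
$$c\min\Big\{T,\sqrt{d_1d_2^2\,rT}\Big\}\le\mathcal R_T(\Theta)\le C\log^2(d_2)\sqrt{d_1d_2^2\,rT\log(9T)} .$$

A known $m$-dimensional subspace permits regret $\widetilde O(m\sqrt T)$. By part (a), hiding it among $d/m$ known candidates raises the regret to $\Omega(\sqrt{mdT})$. This measures the value of learning the subspace from unlabeled actions, as Lale et al. (2019) do. For square matrices, part (b) raises the lower bound from $nr\sqrt T$ to $\sqrt{n^3rT}$.

We turn to manifolds. Let $G:U\to\mathbb R^d$ be real analytic on a connected open set $U\subset\mathbb R^m$, for example a neural network with analytic activations. Let $\mathcal K\subset U$ be compact with nonempty interior, and suppose $\Theta=G(\mathcal K)\subset\mathbb B$. Write $\mathcal T_z$ for the range of the Jacobian $DG(z)$. With $s_0=0$, define
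$$s_j=\max_{z_1,\dots,z_j\in U}\dim(\mathcal T_{z_1}+\dots+\mathcal T_{z_j}),\qquad\delta_j=s_j-s_{j-1},\qquad\Upsilon=\sum_{j\ge1}\delta_j^2 .$$

**Theorem 5 (Manifolds).** *We have*
$$\limsup_{T\to\infty}\frac{\mathcal R_T(\Theta)}{\sqrt{T\log T}}\le C\log^2(ed)\sqrt\Upsilon .$$
*If $\Upsilon\ge46d$, then also*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\Theta)}{\sqrt{T\log T}}\ge\frac{c\sqrt\Upsilon}{\log(ed)} .$$

Here the dependence on $T$ is exact, including the logarithm. Three cases illustrate the formula.

- A ball in a linear subspace of dimension $m$ has $\Upsilon=m^2$.
- If $m\le d$ and some $\lfloor d/m\rfloor$ tangent spaces have dimension $m$ and are linearly independent, then $md/2\le\Upsilon\le md$. This holds for generic $G$. Such a manifold is as hard as $m$-sparsity, up to logarithms.
- The product of an $m$-dimensional ball with a generic $p$-dimensional manifold in the orthogonal complement has $\Upsilon\asymp m^2+pd$. The standard bound gives $(m+p)d$.

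Both results are proved in Appendix D.

## 6 Related Work

General upper bounds for structured SLBs come from online-to-confidence-set conversions (Abbasi-Yadkori et al., 2012), the eluder dimension (Russo and Van Roy, 2013), and Gaussian widths (Johnson et al., 2016). The decision-estimation coefficient of Foster et al. (2021) gives upper and lower bounds for arbitrary model classes. Those bounds differ by an estimation complexity, which here can be of order $d$.

Low-rank matrix bandits are studied by Jun et al. (2019), Lu et al. (2021), Kang et al. (2022) and Jang et al. (2024), mostly with a fixed decision set. Particular fixed sets allow better rates than Corollary 4(b), as Lattimore and Hao (2021) show for phase retrieval on the ball. Low-rank structure in the actions is studied by Lale et al. (2019) and, with missing coordinates, by Dasarathy et al. (2026). For unstructured parameters, Lattimore (2023) shows that adaptive designs make estimation harder. Jin (2026) shows that adaptive decision sets change the minimax regret with finitely many actions.

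Several of our tools have earlier sources. MPEW builds on Exp4 (Auer et al., 2002), exponential weights with optimal design (Bubeck et al., 2012), trees of such learners (Cesa-Bianchi et al., 2017), and variance bonuses (Zimmert and Lattimore, 2022). Blocking a few directions to hold statistics fixed appears in discrepancy theory (Lovett and Meka, 2015) and stochastic localization (Eldan et al., 2022). Lemma 6 is an application of matrix multiplicative weights (Arora and Kale, 2007), in the style of online learning of quantum states (Aaronson et al., 2018). Sums of tangent spaces are classical in the study of secant varieties (Zak, 1993).

## 7 Conclusion

Projected entropy determines the minimax regret of an SLB with an arbitrary parameter set and adaptive decision sets, up to logarithms and a factor $d$ in resolution. A low-dimensional structure removes the ambient dimension only to the extent that fixed low-dimensional subspaces account for its entropy.

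Several questions remain. We do not characterize the regret for fixed or i.i.d. decision sets, so the fixed-set version of the low-rank problem is not settled here. We also do not treat actions that are themselves confined to a nonlinear manifold. Finally, MPEW can take exponential time, and it would be useful to know which parameter sets admit an efficient algorithm with the same regret.

## A Regret Analysis, Proof of Theorem 1(i)

Write $\Gamma=\Gamma(\epsilon)$ with $\epsilon=T^{-1/2}$. If $T<512J^2\Gamma$, the trivial bound $2T$ suffices. Otherwise (1) gives
$$\gamma_j\le8\sqrt{2\Gamma/T}\le\frac1{2J},\qquad \eta_j\le\frac1{32J}.$$

Let $v_j$ be the node at level $j$ that contains $\theta_*$, and put $g_j(x)=\langle x,\theta_*\rangle+b_j(x)$. Fix $j\ge1$, a round $t$, and $x\in D_t$. Let $\mathbb E_t$ condition on the past and $D_t$. Abbreviate $v=v_j$, $\eta=\eta_j$, $w=w_j(x)$ and $\varphi=x^\top\Sigma_j^\dagger X_t$. The definition of $\Sigma_j$ gives $\mathbb E_t\varphi^2=w$. By (2) and Cauchy–Schwarz, $|\eta\varphi|\le1/8$.

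**Mean of the score.** Write $\theta_*-c_v=f+e$ with $f\in E_j$ and $\|e\|\le2\epsilon$. Since $P_{E_j}x$ lies in the range of $\Sigma_j$, we have $\mathbb E_t[\varphi\langle X_t,f\rangle]=\langle x,f\rangle$. Also,
$$\big|\mathbb E_t[\varphi\langle X_t,e\rangle]\big|\le2\epsilon\sqrt w\le\eta w+\epsilon^2/\eta .$$
With $\zeta_j=2\epsilon+\epsilon^2/\eta$, it follows that
$$g_{j-1}(x)-\zeta_j\le\mathbb E_t\,\hat g_v(x)\le g_{j-1}(x)+2\eta w+\zeta_j .\tag{3}$$

**Exponential moment.** Let $a=\langle x,c_v\rangle+\eta w+b_{j-1}(x)$. By (2), $|a|\le\frac98+\frac32(j-1)\le2J$. Assumption 2 gives $\mathbb E_t\,e^{\eta\hat g_v(x)}\le\mathbb E_t\,e^y$, where
$$y=\eta a+\eta\varphi\langle X_t,\theta_*-c_v\rangle+\eta^2\varphi^2/2 .$$
Here $y\le1$ and $y^2\le8\eta^2J^2+9\eta^2\varphi^2$. Using $e^y\le1+y+y^2$ and then (3), we get
$$\mathbb E_t\,e^{\eta\hat g_v(x)}\le1+\eta\,\mathbb E_t\hat g_v(x)+10\eta^2w+8\eta^2J^2\le1+\eta\big(g_j(x)+\zeta_j+8\eta J^2\big).\tag{4}$$

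**One level.** The normalizing constants of the weights $q_v$ telescope, so
$$\eta\sum_t\hat g_v(p_{v_{j-1}})\le h_{2^{j-1}}+\sum_t\log\sum_uq_v(u)\,e^{\eta\hat g_v(p_u)} .$$
By Jensen's inequality, the inner sum is at most $\mathbb E_{x\sim p_v}e^{\eta\hat g_v(x)}$. Take expectations. Apply $\log z\le z-1$ and (4) on the right, and (3) on the left. This gives
$$\mathbb E\sum_tg_{j-1}(p_{v_{j-1}})\le\mathbb E\sum_tg_j(p_{v_j})+\frac{h_{2^{j-1}}}{\eta_j}+2\zeta_jT+8\eta_jJ^2T .\tag{5}$$

**Summing the levels.** Put $a_j=\sqrt{2^jh_{2^{j-1}}T}\le\sqrt{2\Gamma T}$. Then $h_{2^{j-1}}/\eta_j=2^j\eta_jT=a_j$. Since $h_{2^{j-1}}\ge\log2$, the last three terms in (5) total at most $4a_j+4\sqrt T+8J^22^{-j}a_j$.

At the leaf, $\|c_{v_0}-\theta_*\|\le2\epsilon$, so
$$\max_{x\in D_t}\langle x,\theta_*\rangle\le g_0(p_{v_0})+4\epsilon .$$
At the root, $p\ge p_{\rm root}/2$. Therefore (2) gives
$$g_J(p_{\rm root})\le\mathbb E_t\langle X_t,\theta_*\rangle+2\sum_j\gamma_j+24\sum_j2^j\eta_j=\mathbb E_t\langle X_t,\theta_*\rangle+\frac{40}T\sum_ja_j .$$
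Summing (5) over $j$ now bounds the expected regret by $(44J+8J^2)\sqrt{2\Gamma T}+4(J+1)\sqrt T$. ∎

## B Concealment Analysis, Proof of Lemma 2

Draw $Y$ uniformly from $\{1,\dots,n\}$ and then $\theta_*\sim\nu_Y$. Let $r_t\in\{-1,1\}$ have conditional mean $\langle X_t,\theta_*\rangle$. The noise lies in an interval of length $2$, so Assumption 2 holds.

Let $H_t$ be the history before round $t$. Let $\mu_{i,t}$ be the law of $\theta_*$ given $H_t$ and $Y=i$. Its density with respect to $\nu_i$ is proportional to $\prod_{t'<t}(1+r_{t'}\langle X_{t'},\theta\rangle)$, which does not depend on the agent's algorithm.

Let $m_{i,t}$ and $C_{i,t}$ be the mean and covariance of $L\theta$ under $\mu_{i,t}$. Put $C_t=\frac1n\sum_iC_{i,t}$. By (S1), $\operatorname{tr}C_t\le1$. Let $F_t$ be spanned by all the $c_i$, all the $m_{i,t}$, and the top $\kappa$ eigenvectors of $C_t$. Then $\dim F_t\le3\kappa$. The environment offers
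$$D_t=\{\Delta L^\top z:\ z\perp F_t,\ \|z\|\le1\},\qquad\Delta=\min\Big\{\frac1{2\|L\|},\ \sqrt{\frac{\kappa h}{8T}}\Big\}.\tag{6}$$
All offered actions have norm at most $1/2$. We establish three facts.

**(a) The index stays hidden.** Given $H_t$, the action $X_t$ is independent of $(Y,\theta_*)$. Since $z\perp m_{i,t}$ for all $i$, the reward has mean zero given $(Y,H_t,X_t)$. It is therefore a fair coin. By induction, $H_t$ is independent of $Y$, and the agent's expected reward is zero.

**(b) Each round gives little information.** By (a), $Y$ is uniform given $H_t$. For $z\perp F_t$ with $\|z\|\le1$, we have $z^\top C_tz\le1/\kappa$. Hence
$$\mathbb E\langle X_t,\theta_*\rangle^2\le\Delta^2/\kappa .$$
For sign variables with means $a$ and $a'$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence, which equals
$$(a-a')^2/(1-a'^2).\tag{7}$$
The chain rule, applied with $a'=0$, bounds the mutual information:
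$$I(\theta_*;H_t\mid Y)\le T\Delta^2/\kappa\le h/8 .$$

**(c) A good action remains available.** The best mean reward in $D_t$ is
$$\Delta\operatorname{dist}(L\theta_*,F_t)=\Delta\operatorname{dist}(L\theta_*-c_Y,F_t).$$
Call $i$ good if it satisfies the inequality in (S2) for $F_t$. The subspace $F_t$ is a function of $H_t$, so by (a), $Y$ is good with probability at least $1/2$.

For good $i$, let $A=\{\theta:\operatorname{dist}(L\theta-c_i,F_t)\le\alpha\}$. Since $\nu_i(A)\le e^{-h}$, data processing gives
$$h\,\mu_{i,t}(A)\le\mathrm{KL}(\mu_{i,t}\|\nu_i)+\log2 .$$
Averaging over $(Y,H_t)$ and using (b), we obtain
$$\Pr\big[Y\text{ is good and }\operatorname{dist}(L\theta_*-c_Y,F_t)\le\alpha\big]\le\frac{h/8+\log2}h\le\frac14 .$$

Thus the best mean reward exceeds $\alpha\Delta$ with probability at least $1/4$, and it is never negative. By (a), the Bayes regret is at least $\alpha\Delta T/4$. Some $\theta_*\in\Theta$ incurs at least this regret. ∎

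## C Spread Family Construction, Proof of Lemma 3

### C.1 Thinning a finite set

**Lemma 6.** *Let $X\subset\mathbb B$ be finite and nonempty, and let $b,\tau>0$. There are a subset $X'\subset X$ with $|X'|\ge|X|e^{-b\log(d)/\tau}$ and a matrix $\rho\succeq0$ of trace one with the following property. For every $0\preceq Q\preceq I_d$, at most an $e^{-b}$ fraction of the points $x\in X'$ satisfy*
$$x^\top Qx>2\operatorname{tr}(Q\rho)+\tau .$$

*Proof.* Start from $X_0=X$ and $M_0=0$, and put $\rho_s=e^{M_s}/\operatorname{tr}e^{M_s}$. If $(X_s,\rho_s)$ lacks the property, choose a violating matrix $Q_s$. Let $X_{s+1}$ be the points of $X_s$ that satisfy the displayed inequality, and set $M_{s+1}=M_s+Q_s$. Then $|X_{s+1}|>e^{-b}|X_s|$.

The Golden–Thompson inequality and $e^{Q_s}\preceq I_d+2Q_s$ give
$$\operatorname{tr}e^{M_{s+1}}\le\big(1+2\operatorname{tr}(Q_s\rho_s)\big)\operatorname{tr}e^{M_s}.$$
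For any $x\in X_s$, it follows that
$$2\sum_{i<s}\operatorname{tr}(Q_i\rho_i)+s\tau\le x^\top M_sx\le\log\operatorname{tr}e^{M_s}\le\log d+2\sum_{i<s}\operatorname{tr}(Q_i\rho_i).$$
So the process stops after at most $\log(d)/\tau$ steps. ∎

### C.2 Choosing a scale

Write $\Gamma=\Gamma(\epsilon)$. By (1), there is $k$ with $kh_k\ge\Gamma/\ell$, where $h_k=h_k(\epsilon)>0$. Set
$$S=\lceil\log_2(1/\epsilon)\rceil\le2\ell,\qquad k'=\Big\lfloor\frac{k-1}S\Big\rfloor,\qquad f_s=h_{sk'+1}(2^{-s})\quad(0\le s\le S).$$
Then $k'+1\ge k/S$, $f_0=0$ and $f_S\ge h_k$.

For $s<S$, let $E$ attain the minimum in $f_s$, and put $L=2^sP_E^\perp$. Then $\|L\|\le1/\epsilon$, and $L\Theta$ is covered by $e^{f_s}$ unit balls.

Let $\dim F\le k'$. We have $P_{E+F}^\perp P_F^\perp L=2^sP_{E+F}^\perp$ and $\dim(E+F)\le(s+1)k'$. Projections do not increase covering numbers, so
$$N\big(P_F^\perp L\Theta,\,1/2\big)\ge e^{f_{s+1}} .\tag{8}$$

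Put $\tau=2^{-20}$, $g=h_k/S$ and $b=\tau g/(2\ell)$. We distinguish two cases.

### C.3 Large entropy: $b\ge12$

Choose $s$ with $f_{s+1}-f_s\ge g$. By (8), for each $F$ with $\dim F\le k'$, one of the $e^{f_s}$ unit balls contains a part of $L\Theta$ whose projection has $\frac12$-covering number at least $e^g$. A maximal separated set is a cover, which gives the following statement.

> **(P)** For every $F$ with $\dim F\le k'$, there are a center $c$ and a set $A\subset\Theta$ of at least $e^g$ points such that $\|L\theta-c\|\le1$ on $A$, and the points $P_F^\perp L\theta$, $\theta\in A$, are pairwise more than $1/2$ apart.

Let $n=\kappa=\lfloor\tau k'\rfloor+1\ge\tau(k'+1)$. For $i=1,\dots,\kappa$, we construct $\nu_i$, $c_i$, and a matrix $R_i\succeq0$ with trace at most one. We maintain the invariant
$$R_1+\dots+R_i\preceq2\tau I_d .\tag{9}$$

**Construction.** Let $F_i$ be spanned by the eigenvectors of $\sum_{i'<i}R_{i'}$ with eigenvalue at least $\tau$. Then $\dim F_i\le(i-1)/\tau\le k'$. Apply (P) to $F_i$ to obtain $c_i$ and $A_i$. Put $x(\theta)=P_{F_i}^\perp(L\theta-c_i)$.

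Apply Lemma 6 to $x(A_i)$. It gives a matrix $\rho$ and a subset $A_i'\subset A_i$ with $|A_i'|\ge e^{g-b\ell/\tau}=e^{g/2}$. Let $\nu_i$ be uniform on $A_i'$. Then (S1) holds.

View $P_{F_i}^\perp\rho P_{F_i}^\perp$ as an operator on $F_i^\perp$. Let $\Pi_i$ project onto the span of its eigenvectors with eigenvalue at most $\tau$, and set $R_i=\Pi_i\rho\,\Pi_i$. This matrix vanishes on $F_i$ and has norm at most $\tau$. The earlier sum preserves both $F_i$ and $F_i^\perp$, and has norm at most $\tau$ on $F_i^\perp$. Hence (9) persists.

**Most points keep a large component.** Put $y(\theta)=\Pi_ix(\theta)=\Pi_i(L\theta-c_i)$. The differences $x-y$ lie in the unit ball of a subspace of dimension at most $1/\tau$. Among points with $\|y\|\le1/8$, these differences are more than $1/4$ apart. By a volume bound, there are at most $9^{1/\tau}$ such points. Since $b\ge12$ implies $g\ge24/\tau$,
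$$\nu_i\{\|y\|\le1/8\}\le9^{1/\tau}e^{-g/2}\le e^{-g/4}\le e^{-b}.\tag{10}$$

**Verification of (S2).** Let $\dim F\le3\kappa$. By (9), $\sum_i\operatorname{tr}(P_FR_i)\le6\tau\kappa$. So at least half of the indices satisfy $\operatorname{tr}(P_FR_i)\le12\tau$. For such an index, Lemma 6 with $Q=\Pi_iP_F\Pi_i$ gives
$$\nu_i\{\|P_Fy\|^2>25\tau\}\le e^{-b}.\tag{11}$$
Outside the events in (10) and (11), the vector $u=L\theta-c_i$ satisfies
$$\operatorname{dist}(u,F)\ge\langle P_F^\perp u,y\rangle=\|y\|^2-\langle u,P_Fy\rangle\ge\tfrac1{64}-5\sqrt\tau>2^{-7}.$$
The exceptional probability is at most $2e^{-b}\le e^{-b/2}$. Thus (S2) holds with $h=b/2\ge6$, and
$$\kappa h\ge\frac{\tau^2kh_k}{4S^2\ell}\ge\frac{c\,\Gamma}{\ell^4}.$$

### C.4 Small entropy: $b<12$

In this case $h_k\le48\ell^2/\tau$. Therefore
$$k'+1\ge\frac kS\ge\frac{\tau\Gamma}{96\ell^4}\ge2500,$$
provided the constant $C$ in the lemma is large enough.

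Choose $s$ with $f_s=0<f_{s+1}$. Then $L\Theta$ lies in one unit ball, with center $c_1$. By (8), we can successively choose $k'+1$ points $u_i=L\theta_i-c_1$, each more than $1/2$ away from the span of its predecessors.

We claim that a subspace $F$ of dimension at most $p$, where $p\ge1$, is within distance $1/8$ of fewer than $2p$ of these points. Suppose that $2p$ points were that close, and form the matrix with these columns. Its Gram determinant is the product of the successive squared distances, so it exceeds $16^{-p}$.

On the other hand, its $p$ largest squared singular values sum to at most $2p$, and the other $p$ sum to at most $2p/64$. By the AM–GM inequality, the Gram determinant is at most $2^p32^{-p}=16^{-p}$. This contradiction proves the claim.

Take $n=1$, let $\nu_1$ be uniform on the $\theta_i$, and set $\kappa=\lfloor(k'+1)/2500\rfloor$. With $p=3\kappa$, the fraction of points within $1/8$ of $F$ is at most $6/2500<e^{-6}$. So (S2) holds with $h=6$, and $\kappa h\ge c\,\Gamma/\ell^4$. ∎

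## D Analysis of the Examples, Proofs of Corollary 4 and Theorem 5

**Lemma 7.** *Let $\iota_1,\dots,\iota_n:\mathbb R^p\to\mathbb R^d$ be linear isometries with mutually orthogonal ranges, where $p\ge24$. Put $\kappa=\lfloor np/24\rfloor$, $h=6p$ and $\alpha_0=e^{-14}$. Let $\omega$ be uniform on the unit ball of $\mathbb R^p$. For every $F$ with $\dim F\le3\kappa$, at least half of the indices satisfy*
$$\Pr[\operatorname{dist}(\iota_i\omega,F)\le\alpha_0]\le e^{-h}.$$
*Moreover, $n\le\kappa$ and $\kappa h\ge np^2/8$.*

*Proof.* The traces of the matrices $\iota_i^\top P_F\iota_i$ sum to at most $np/8$, so at least half of them are at most $p/4$. Such a matrix has at least $p'=\lceil p/2\rceil$ eigenvalues that are at most $1/2$. If $Q$ projects onto $p'$ corresponding eigenvectors, then $\operatorname{dist}(\iota_i\omega,F)\ge\|Q\omega\|/\sqrt2$.

The product of the unit balls in dimensions $p'$ and $p-p'$ lies in a ball of radius $\sqrt2$. Comparing volumes gives $\Pr[\|Q\omega\|\le a]\le a^{p'}2^{p/2}\le(2a)^{p'}$. Take $a=\sqrt2\alpha_0$, so that $2a\le e^{-12}$. The last two claims follow from $p\ge24$. ∎

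### D.1 Proof of Corollary 4

For (a), take $L=I_d$, $c_i=0$, and $\nu_i$ uniform on the $i$th ball. Then apply Lemmas 7 and 2.

For (b), divide the rows into $\lfloor d_1/r\rfloor$ disjoint blocks of size $r$. Every matrix supported on one block has rank at most $r$. So (a) applies with $m=rd_2$ and $n\ge d_1/(2r)$.

For the upper bound, the matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(d_1+d_2+1)r}$ (Candès and Plan, 2011). Adding a grid for the norm gives $h_1(\epsilon)\le Crd_2\log(9/\epsilon)$. Now apply (1) and Theorem 1(i) with $d=d_1d_2$. ∎

### D.2 Upper bound in Theorem 5

The zero set of a nonzero analytic function on a connected open set has measure zero. We can therefore choose $z_1,\dots,z_{d+1}$ in the interior of $\mathcal K$ so that $W_j=\mathcal T_{z_1}+\dots+\mathcal T_{z_j}$ has dimension $s_j$ for every $j$. Put $W_0=\{0\}$. By the maximality of $s_{j+1}$,
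$$\operatorname{rank}\big(P_{W_j}^\perp DG(z)\big)\le\delta_{j+1}\quad\text{for all }z\in U,$$
with equality at $z_{j+1}$. Since $W_{j-1}\subset W_j$, the sequence $\delta_j$ is nonincreasing, and $\delta_{d+1}=0$.

We use the quantitative Sard theorem of Yomdin (1983). It states that if a $C^q$ map on a closed $m$-dimensional ball has derivative of rank at most $p$ everywhere, then its image has upper box dimension at most $p+(m-p)/q$.

Cover $\mathcal K$ by finitely many closed balls in $U$, and apply this theorem to $P_{W_j}^\perp G$ with $q$ large. For all small $\epsilon$, we get
$$h_k(\epsilon)\le2\delta_{j+1}\log(1/\epsilon)\qquad(s_j<k\le s_{j+1}).$$
For $k>s_d$ we have $h_k=0$, because $P_{W_d}^\perp G$ is constant. Hence $\Gamma(\epsilon)\le2\Upsilon\log(1/\epsilon)$, and Theorem 1(i) gives the claim. ∎

### D.3 Lower bound in Theorem 5

We repeat the construction of Appendix B at successively finer scales, keeping the index hidden throughout.

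**Patches.** The terms with $\delta_j<24$ contribute at most $23d\le\Upsilon/2$ to $\Upsilon$. Choose $n$ to maximize $n\delta_n^2$ subject to $\delta_n\ge24$, and put $p=\delta_n$. Then
$$np^2\ge\frac{\Upsilon}{2\log(ed)}.$$
Take $\kappa$, $h$ and $\alpha_0$ from Lemma 7.

For $i\le n$, choose $A_i\in\mathbb R^{m\times p}$ so that $P_{W_{i-1}}^\perp DG(z_i)A_i$ is injective. The $np$ columns of the matrices $DG(z_i)A_i$ are then linearly independent. So there is a matrix $L$ for which the maps $\iota_i=L\,DG(z_i)A_i$ are isometries with mutually orthogonal ranges.

Put $G_i(w)=G(z_i+A_iw)$. Fix $\varrho>0$ such that, for all $i$ and all $\|w\|\le2\varrho$, we have $z_i+A_iw\in\mathcal K$ and $\|L\,DG_i(w)-\iota_i\|\le\alpha_0/8$.

**Prior.** Set
$$q=\frac{\alpha_0}{8d},\qquad S=\Big\lfloor\frac{\log T}{4\log(1/q)}\Big\rfloor,\qquad N=\lfloor T/S\rfloor,\qquad\Delta^2=\frac{\kappa h}{16N}.$$
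Draw $Y$ uniformly from $\{1,\dots,n\}$. Independently, draw $\omega_0,\dots,\omega_{S-1}$ uniformly from the unit ball of $\mathbb R^p$. Let
$$\theta_*=G_Y\Big(\sum_s\varrho q^s\omega_s\Big).$$
Rewards are binary, as before. There are $S$ phases of $N$ rounds, and $D_t=\{0\}$ in any remaining rounds.

**Announcements.** After phase $s$, the environment announces vectors $\omega_{1,s},\dots,\omega_{n,s}$, which become part of the history. It sets $\omega_{Y,s}=\omega_s$. For each $i\ne Y$, it independently draws $\omega_{i,s}$ from the conditional law of $\omega_s$ given the history and $Y=i$.

Given the history, the announced tuple has the same product law for every value of $Y$. So announcements preserve the independence of $Y$ from the history. An agent is free to ignore them, so a lower bound with announcements also holds without them.

**A phase.** In phase $s$, use the decision sets (6), with the present $\Delta$ and with the following matrix and centers:
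$$L_s=\frac L{2\varrho q^s},\qquad c_i=L_s\bar\theta_i,\qquad\bar\theta_i=G_i\Big(\sum_{s'<s}\varrho q^{s'}\omega_{i,s'}\Big).$$
Since $q^s\ge T^{-1/4}$, we have $\Delta\|L_s\|\le1/2$ for large $T$.

The derivative bound and $q/(1-q)\le\alpha_0/4$ show that $u=L_s\theta_*-c_Y$ satisfies
$$\|2u-\iota_Y\omega_s\|\le\alpha_0/2,\qquad\|u\|\le1 .\tag{12}$$
Thus fact (a) of Appendix B holds, and so does the bound $\mathbb E\langle X_t,\theta_*\rangle^2\le\Delta^2/\kappa$.

**Information.** Fix a round $t$ in phase $s$, and write $\omega_{<s}=(\omega_0,\dots,\omega_{s-1})$. Compare the law of $H_t$ given $(Y,\omega_0,\dots,\omega_{S-1})$ with a reference law in which only the reward means change. They become $\langle X,\bar\theta_Y\rangle$ in earlier phases and zero in phase $s$. This reference law depends only on $(Y,\omega_{<s})$, so the expected divergence from it bounds $I(\omega_s;H_t\mid Y,\omega_{<s})$.

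By (12), an action from phase $s'<s$ satisfies $|\langle X,\theta_*-\bar\theta_Y\rangle|\le\Delta q^{s-s'}$. All means lie in $[-\frac12,\frac12]$. Hence (7) and the chain rule give
$$I(\omega_s;H_t\mid Y,\omega_{<s})\le\frac43N\Delta^2\sum_{a\ge1}q^{2a}+\frac{N\Delta^2}\kappa\le\frac{2N\Delta^2}\kappa=\frac h8 .$$

**Regret.** The vector $\omega_s$ is uniform given $(Y,\omega_{<s})$, and $(Y,H_t)$ determines $\omega_{<s}$. We can therefore repeat step (c) of Appendix B for $\omega_s$, with Lemma 7 in place of (S2). It shows that $\operatorname{dist}(\iota_Y\omega_s,F_t)>\alpha_0$ with probability at least $1/4$. On this event, (12) gives $\operatorname{dist}(u,F_t)>\alpha_0/4$.

Every round in a phase thus has Bayes regret at least $\alpha_0\Delta/16$. For large $T$, the total is at least
$$\frac{\alpha_0}{16}SN\Delta\ \ge\ c\sqrt{ST\kappa h}\ \ge\ \frac{c\sqrt{\Upsilon\,T\log T}}{\log(ed)} .$$
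Fixing a realization of $(Y,\omega_0,\dots,\omega_{S-1})$ with at least this conditional regret gives a parameter in $\Theta$ and an admissible randomized environment. ∎
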